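# A Short Proof of the Symmetry Bound for Adjustable Robust Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage robust maximization problems with a compact convex uncertainty set in the non-negative orthant. The objective is concave, and the constraint functions are non-negative, convex in the decisions and concave in the uncertain parameters on the orthant. All these functions vanish at the zero decision. Bertsimas and Goyal showed that static solutions approximate the adjustable optimum within a factor $1+\rho/s$, where $s$ is the symmetry of the uncertainty set and $\rho$ is its translation factor. We prove this theorem directly from the definitions, with no auxiliary lemma and no appeal to monotonicity. The proof applies concavity once, on a line segment through the point of symmetry. It also gives the factor $1+1/s$ for compact convex sets of arbitrary sign, when the constraint functions are non-negative and concave only on the uncertainty set. We recover the known bounds for uncertain objectives and for multi-stage problems with product uncertainty, under their original assumptions.

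**Keywords** Robust Optimization · Static Solutions · Symmetry of Convex Sets

## 1 Introduction

In adjustable robust optimization, introduced by Ben-Tal et al. [2], some decisions may wait until the uncertain parameters are observed. Optimizing over such policies is hard in general (see Feige et al. [8]). It is therefore natural to ask how much is lost by using a static solution, which fixes every decision in advance.

For linear covering problems with an uncertain right hand side, Bertsimas and Goyal [3] bound the loss by a factor of two when the uncertainty set is non-negative and centrally symmetric. Bertsimas et al. [6] treat asymmetric sets through the symmetry measure of Minkowski [10] and a translation factor. Bertsimas and Goyal [4] carry this bound over to convex maximization problems with uncertain constraints. Their Theorem 1 is the subject of this paper.

Later work has mainly sought other bounds. For linear problems, Bertsimas et al. [5] characterize the gap by a measure of non-convexity, and Awasthi et al. [1] obtain polylogarithmic bounds for packing problems with structured uncertainty sets. Marandi and den Hertog [9] give conditions under which the gap vanishes. Bertsimas et al. [7] give bounds in terms of shrinkage factors of the uncertainty set, which can be sharper than the symmetry bound, and also treat nonlinear problems. For the theorem of [4] itself, the simplest earlier proof we know is the original one.

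### 1.1 Models and Notation

Let $\mathcal U\subset\mathbb R^p_+$ be a nonempty compact convex set, let $I$ be an index set, and let $c_i\ge0$ for $i\in I$. The functions
$$f_1:X\to\mathbb R_+,\qquad f_2:Y\to\mathbb R_+,\qquad g_i:X\times Y\times\mathbb R^p_+\to\mathbb R_+$$
and the sets $X\subset\mathbb R^{n_1}$, $Y\subset\mathbb R^{n_2}$ satisfy the following assumptions.

**(A1)** $f_1$ is concave and $f_1(0)=0$.

**(A2)** $f_2$ is concave and $f_2(0)=0$.

**(A3)** Each $g_i$ is jointly convex in $(x,y)$ and concave in $u$, and $g_i(0,0,u)=0$ for $u\in\mathcal U$.

**(A4)** $X$ and $Y$ are convex and contain the origin.

These are the assumptions of [4], without two further requirements made there: that $g_i$ increases in $u$, and that it can be maximized efficiently over $\mathcal U$.

The adjustable problem chooses $x\in X$ and a policy $y(\cdot):\mathcal U\to Y$:
$$z_{AR}=\sup\Big\{f_1(x)+\inf_{u\in\mathcal U}f_2(y(u))\ :\ g_i(x,y(u),u)\le c_i\ \ \forall u\in\mathcal U,\ i\in I\Big\}.\tag{1.1}$$
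The static problem chooses $x\in X$ and a single $y\in Y$:
$$z_{Rob}=\sup\big\{f_1(x)+f_2(y)\ :\ g_i(x,y,u)\le c_i\ \ \forall u\in\mathcal U,\ i\in I\big\}.\tag{1.2}$$
The zero solution is feasible for both. We do not assume that the suprema are attained. If $\mathcal U$ is a single point, the two problems coincide, so from now on uncertainty sets have at least two points.

## 2 Contributions

We give a shorter proof of the bound $z_{AR}\le(1+\rho/s)\,z_{Rob}$. Its two parameters are defined as in [4, 6].

**Symmetry.** The symmetry $s$ of $\mathcal U$ is the largest number for which some $u_0\in\mathcal U$, called a *point of symmetry*, satisfies
$$u_0+s(u_0-u)\in\mathcal U\qquad\forall u\in\mathcal U.\tag{2.1}$$

**Translation factor.** Given $u_0$, the translation factor $\rho$ is the smallest non-negative number such that
$$v-(1-\rho)u_0\in\mathbb R^p_+\qquad\forall v\in\mathcal U.\tag{2.2}$$

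Both parameters are positive. Indeed, a relative interior point satisfies (2.1) for some $s>0$. If $\rho$ were zero, then (2.2) applied to $u$ and to $u_0+s(u_0-u)$ would force $u=u_0$ for every $u\in\mathcal U$.

**Comparison with the earlier proof.** Let $\alpha=s/(s+\rho)$. The proof in [4] takes the adjustable decision at $u_0$ and scales it by $\alpha$, and we use the same static solution. The difference lies in the proof that it is feasible. For this, [4] compares the scenarios $u$ and $u_0$ in three steps:

1. It imports from [6] the domination inequality $u\le u_0/\alpha$ (Lemma 1 of [4]).
2. It uses monotonicity of $g_i$ to move from $u$ to $u_0/\alpha$.
3. It proves a subhomogeneity inequality for $g_i$ (Lemma 3 of [4]) to return from $u_0/\alpha$ to $u_0$.

We replace all three by one use of the definition of concavity. Read together, (2.1) and (2.2) say that $u_0$ is a convex combination of $u$, with weight $\alpha$, and another point $w$ of the orthant. So $u$ and $u_0$ can be compared directly.

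The reflection and the translation are due to [6], and $w$ is a multiple of the slack in their domination inequality. Bounding a non-negative concave function along a chord is a standard device in convex geometry. Our contribution is to evaluate the constraint at $w$, which makes the componentwise comparison of scenarios unnecessary. As a result, the proof also works where monotonicity fails.

Section 3 contains the complete proof and a version without sign or monotonicity assumptions on the uncertainty. Sections 4 and 5 derive the other two approximation bounds of [4].

## 3 Two-stage Problems with Uncertain Constraints

**Theorem 1 (Bertsimas and Goyal [4])** *Let $\mathcal U\subset\mathbb R^p_+$ be compact and convex, with symmetry $s$ and translation factor $\rho$. Under Assumptions* **(A1)–(A4)**,
$$z_{Rob}\le z_{AR}\le\Big(1+\frac\rho s\Big)\,z_{Rob}.$$

*Proof* The first inequality holds because a static solution is a constant policy. For the second, let $(x,y(\cdot))$ be feasible for (1.1), and put $y_0=y(u_0)$ and $\alpha=s/(s+\rho)$.

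Fix $u\in\mathcal U$. The point $u_0+s(u_0-u)$ lies in $\mathcal U$ by (2.1). By (2.2), it therefore equals $(1-\rho)u_0+\rho w$ for some $w\in\mathbb R^p_+$. This says that $(s+\rho)u_0=su+\rho w$, that is,
$$u_0=\alpha u+(1-\alpha)w.\tag{3.1}$$
We have $(\alpha x,\alpha y_0)\in X\times Y$ by (A4), and for every $i\in I$,
$$
\begin{aligned}
g_i(\alpha x,\alpha y_0,u)&\le\alpha\,g_i(x,y_0,u)&&\text{(convexity, and } g_i(0,0,u)=0)\\
&\le\alpha\,g_i(x,y_0,u)+(1-\alpha)\,g_i(x,y_0,w)&&(g_i\ge0)\\
&\le g_i(x,y_0,u_0)\le c_i&&\text{(concavity, and feasibility at }u_0).
\end{aligned}
$$
Hence $(\alpha x,\alpha y_0)$ is feasible for (1.2). Since $f_1$ and $f_2$ are concave and vanish at the origin,
$$z_{Rob}\ge f_1(\alpha x)+f_2(\alpha y_0)\ge\alpha\big(f_1(x)+f_2(y_0)\big)\ge\alpha\Big(f_1(x)+\inf_{u\in\mathcal U}f_2(y(u))\Big).$$
Taking the supremum over $(x,y(\cdot))$ gives $z_{Rob}\ge\alpha z_{AR}$. ■

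### 3.1 Constraints That Are Not Monotone

A non-negative concave function on the whole orthant is automatically non-decreasing. Thus Theorem 1 covers the same constraint functions as [4], although our proof never needs this fact. On smaller domains monotonicity can fail, and the proof still applies.

**Corollary 1** *Let $\mathcal U\subset\mathbb R^p$ be any compact convex set, with symmetry $s$. Suppose* **(A1)–(A4)** *hold for functions $g_i:X\times Y\times\mathcal U\to\mathbb R_+$, so that non-negativity and concavity in $u$ are required only on $\mathcal U$. Then*
$$z_{Rob}\le z_{AR}\le\Big(1+\frac1s\Big)\,z_{Rob}.$$

*Proof* Take $\alpha=s/(1+s)$ and $w=u_0+s(u_0-u)$, which lies in $\mathcal U$. Then (3.1) holds, and the rest of the proof of Theorem 1 is unchanged. ■

For example, consider the constraint $x^TPx+y^TQy\le t$, where $P$ is positive semidefinite and $Q$ ranges over a compact convex set of positive semidefinite matrices. In Section 1.2.2 of [4], both $Q$ and $y$ are entrywise non-negative, which makes the constraint increasing in the entries of $Q$. Corollary 1 needs neither restriction.

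## 4 Two-stage Problems with Uncertain Constraints and Objective

Now let $f_2:Y\times\mathbb R^p_+\to\mathbb R_+$ depend on the scenario. The second-stage term becomes $\inf_{u\in\mathcal U}f_2(y(u),u)$ in (1.1) and $\inf_{u\in\mathcal U}f_2(y,u)$ in (1.2). In place of (A2), we use the following part of the corresponding assumption in [4].

**(A5)** $f_2$ is concave in $y$ and non-increasing in $u$. For all $y\in Y$, $u\in\mathcal U$ and $\beta\ge1$, we have $f_2(0,u)=0$ and $f_2(y,\beta u)\ge f_2(y,u)/\beta$.

**Theorem 2 (Theorem 3 of [4])** *Let $\mathcal U$, $s$ and $\rho$ be as in Theorem 1. Under Assumptions* **(A1)** *and* **(A3)–(A5)**, *the problems with uncertain objective satisfy*
$$z_{Rob}\le z_{AR}\le\Big(1+\frac\rho s\Big)^2z_{Rob}.$$

*Proof* Constant policies again give the first inequality. Take $x$, $y_0$ and $\alpha$ as in the proof of Theorem 1, which shows that $(\alpha x,\alpha y_0)$ is a feasible static solution. We estimate its objective as in [4]. For $u\in\mathcal U$, (3.1) and $w\ge0$ give $u\le u_0/\alpha$. Hence, by (A5),
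$$f_2(\alpha y_0,u)\ge\alpha f_2(y_0,u)\ge\alpha f_2(y_0,u_0/\alpha)\ge\alpha^2f_2(y_0,u_0).$$
Also $f_1(\alpha x)\ge\alpha f_1(x)\ge\alpha^2f_1(x)$. So $z_{Rob}$ is at least $\alpha^2\big(f_1(x)+f_2(y_0,u_0)\big)$, which is at least $\alpha^2$ times the value of $(x,y(\cdot))$. Taking the supremum completes the proof. ■

## 5 Multi-stage Problems

We return to an objective without uncertainty. Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_K$, where each $\mathcal U_k\subset\mathbb R^{p_k}_+$ is compact and convex, and write $y=(y_1,\dots,y_K)$. Let $z^{\mathsf{mult}}_{AR}$ be the value of (1.1) when $y_k$ may depend only on $u_1,\dots,u_k$. The static problem is still (1.2).

**Theorem 3 (Theorem 5 of [4])** *Let $s_k$ and $\rho_k$ be the symmetry and translation factor of $\mathcal U_k$, and put $s=\min_ks_k$ and $\rho=\max_k\rho_k$. Under Assumptions* **(A1)–(A4)**,
$$z_{Rob}\le z^{\mathsf{mult}}_{AR}\le\Big(1+\frac\rho s\Big)\,z_{Rob}.$$

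*Proof* Constant policies are multi-stage policies, and multi-stage policies are feasible for (1.1). Hence $z_{Rob}\le z^{\mathsf{mult}}_{AR}\le z_{AR}$.

Let $u_0$ be the vector whose $k$th block is the point of symmetry of $\mathcal U_k$. Condition (2.1) holds in each block because $s\le s_k$ and $\mathcal U_k$ is convex. Condition (2.2) holds in each block because $\rho\ge\rho_k$ and $u_0\ge0$. The proof of Theorem 1 uses only these two conditions and the positivity of $s$ and $\rho$, so it gives $z_{AR}\le(1+\rho/s)\,z_{Rob}$. ■

## 6 Conclusions

Under (A1)–(A4), the symmetry bound of Bertsimas and Goyal follows from the convex combination (3.1). By concavity and non-negativity, no scenario raises a constraint function above $1/\alpha$ times its value at the point of symmetry. By convexity, scaling the decision by $\alpha$ cancels this factor. The orthant serves only to let the chord from $u$ through $u_0$ continue beyond the uncertainty set, which improves the bound from $1+1/s$ to $1+\rho/s$.
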